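# Depth can defeat smoothing: sharp worst-case bounds on the manipulation of relevance propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing relu by softplus makes explanations harder to manipulate. Dombrowski et al. proved a bound to this effect for gradient explanations and left the propagation-based methods open. We settle the worst case for the layer-wise relevance propagation (LRP) rules that they use. Consider networks of depth $L$ whose weight matrices have $\ell_p$ operator norm at most one, and inputs bounded away from the ends of the pixel range. For every $p$ and every positive, convex, continuously differentiable approximation of relu, we determine the largest Lipschitz constant of LRP up to universal factors. For softplus and $p=2$, it grows as $L^{1/3}/\log L$. We also construct very deep networks with flat level sets whose explanation can be moved close to *any* target probability map while the output stays exactly constant. Squareplus is optimal up to a constant among the approximations of equal accuracy. It removes the dependence on depth for $p\le3$, and none of them does so for $p>3$.

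## 1 Introduction

An explanation map is of little use if an imperceptible change of the input can turn it into a different one. Dombrowski et al. [1] found such changes for six explanation methods. For the gradient method, they bounded the effect by the curvature of the level sets of the network, and they bounded this curvature by a multiple of the softplus parameter $\beta$. This led to their defence, $\beta$-smoothing, which computes the explanation with softplus in place of relu.

In their experiments, the defence also protects layer-wise relevance propagation (LRP) [2, 3]. Their theory does not cover LRP, and they proposed extending it to propagation-based methods.

We determine how far such an extension can go for LRP. A bound linear in $\beta$ does hold. It cannot be derived from the curvature of the level sets, and it must grow with depth even if no layer amplifies the perturbation. Our contributions, all for the $z^+$ and $z^{\mathcal B}$ rules, are the following.

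- For every convex smoothing of relu, as defined in Section 2, and every sufficiently large depth, we construct a norm-constrained network with flat level sets. Beyond an explicit perturbation size, its explanation can be steered close to any probability vector at constant output.
- We prove a matching upper bound for inputs in the interior of the pixel range. It rests on a perturbation inequality for LRP that is independent of the weights, the width and the depth.
- We identify an optimal smoothing. Under spectral norm constraints, softplus is worse than squareplus by a factor of order $L^{1/3}/\log L$. Under $\ell_\infty$ constraints, every smoothing loses a factor of order at least $\sqrt L$.

### 1.1 Related work

The fragility of explanations was observed in [4]. The curvature analysis of [1] was developed further in [5, 6]. These bounds concern gradient-based explanations, and [5] treats LRP experimentally. In [7], the model is modified to produce misleading explanations. We also design the model, but a single model serves all targets, and the input selects the target. That LRP can differ between networks computing the same function was noted in [8].

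The reading of the $z^+$ rule as a Markov chain is due to [9]. Products of its transition matrices were studied in [10], and [11] compares the laws of whole backward paths in Hellinger distance. We are not aware of earlier matching bounds on the sensitivity of smoothed LRP to its input.

The exponent $1/3$ has a precedent in the coin problem. Braverman, Garg and Zamir [12] showed that $n^{-1/3}$ is the threshold bias that read-once branching programs of length $n$ and small width can detect. From that literature we take the use of a counter to amplify a bias and the idea of following acceptance probabilities through a program. We also use the observation of [13] that a norm-constrained network loses signal where its activations act non-linearly. Squareplus was proposed in [14] as a cheaper substitute for softplus. Our proofs are self-contained.

## 2 Manipulating smoothed explanations

We consider a network with $L$ hidden layers and input $a^0=x\in(0,1)^d$:
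$$
z^l=W^la^{l-1}+b^l,\qquad a^l=\varphi(z^l)\quad(1\le l\le L),\qquad g(x)=W^{L+1}a^L+b^{L+1}.
$$
The scalar $g$ is the score of the explained class. For $p\in[1,\infty]$, the network is **$p$-normalised** if every $W^l$ has $\ell_p$ operator norm at most one. Widths and biases are unrestricted.

A **smoothing** is a positive, convex $C^1$ function $\varphi$ whose error $\delta=\sup_z|\varphi(z)-\mathrm{relu}(z)|$ is finite. It satisfies $0\le\varphi'\le1$, and $\varphi'(z)\to1$ as $z\to\infty$. The main example is $\mathrm{softplus}_\beta(z)=\beta^{-1}\log(1+e^{\beta z})$, with $\delta=\log 2/\beta$.

Write $W^\pm=\max(\pm W,0)$. As in [1], the output has relevance one, and relevance is propagated by the $z^+$ rule
$$
R^l_i=\sum_j\frac{a^l_i\,(W^{l+1})^+_{ji}}{\sum_k a^l_k\,(W^{l+1})^+_{jk}}\,R^{l+1}_j\qquad(1\le l\le L).
$$
The explanation is then given by the $z^{\mathcal B}$ rule for the pixel range $[0,1]$:
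$$
h(x)_i=\sum_j\frac{x_i(W^1)^+_{ji}+(1-x_i)(W^1)^-_{ji}}{\sum_k\big[x_k(W^1)^+_{jk}+(1-x_k)(W^1)^-_{jk}\big]}\,R^1_j .
$$
Terms with zero denominator are dropped. Thus $h(x)$ is non-negative with sum at most one, and we compare explanations in the $\ell_1$ norm.

A single quantity governs all our results. Put
$$
\rho(z)=\frac{\varphi'(z)}{\varphi(z)},\qquad N(z)=\min\Big\{L,\frac1{1-\varphi'(z)}\Big\},\qquad r=\max\{p,3\},\qquad \gamma=\frac12-\frac3{2r},
$$
and define
$$
\kappa=\kappa(\varphi,L,p)=L^{\gamma}\,\sup_{z\in\mathbb R}\ \rho(z)\,N(z)^{1/r}\ \in(0,\infty]. \tag{1}
$$
Here $\rho(z)$ is the relative sensitivity of a neuron operating at $z$. Roughly $N(z)$ such neurons can be placed in series before a signal fades.

### 2.1 Manipulation method

Let $x^\circ=(\frac12,\dots,\frac12)$. In the appendix we prove the following.

**Theorem 1.** *Let $\varphi$ be a smoothing, $p\in[1,\infty]$, $d\ge2$ and $0<\eta\le1$. Set*
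$$
D=\lceil\log_2d\rceil,\qquad \theta=\lceil\log(8D/\eta)\rceil,\qquad M=128D\theta^3 .
$$
*Suppose that $L\ge M$ and $64M/\kappa<\varepsilon<\frac12$. Then there is a $p$-normalised network of depth $L$ with the following properties.*

1. *The output depends only on $x_d$, and $|\partial g/\partial x_d|\ge\frac18$ on $(0,1)^d$.*
2. *For every probability vector $h^t\in\mathbb R^d$, there is an input $x_{adv}$ with*
$$
\|x_{adv}-x^\circ\|_\infty\le\varepsilon,\qquad g(x_{adv})=g(x^\circ),\qquad \|h(x_{adv})-h^t\|_1\le\eta .
$$

*The relu network with the same parameters also has equal outputs at $x_{adv}$ and $x^\circ$.*

The $z^+$ rule ignores negative weights, so we use them to carry the perturbation up through the network. Small positive weights, which cancel in the forward pass, make the relevance perform a random walk on its way down. The perturbation biases each step slightly, and the walk accumulates these biases. A binary tree of such walks distributes the relevance over the pixels.

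The level sets of this network are hyperplanes, and its normalised gradient is constant. Hence the inequality $\|h(x)-h(y)\|\le|\lambda_{max}|\,d_g(x,y)$ of [1, Theorem 1], with $\lambda_{max}$ the largest principal curvature and $d_g$ the geodesic distance, fails for LRP with any constant factor.

## 3 Theoretical considerations

We now show that no network can do substantially better. For fixed weights, LRP depends on the input only through the activations. Adding up the effects of the layers one at a time costs a factor $L$, and a variance estimate reduces this to $\sqrt L$. The following inequality has no such factor.

**Theorem 2.** *Let $(a_i(x))_i$ list all hidden activations together with the $2d$ numbers $x_k$ and $1-x_k$. For every network with positive activations and all $x,y\in(0,1)^d$,*
$$
\|h(x)-h(y)\|_1^3\le\frac98\sum_i\Big|\log\frac{a_i(x)}{a_i(y)}\Big|^3 .
$$

The estimate behind this inequality, combined with an analysis of the forward pass, gives a bound in terms of the input.

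**Theorem 3.** *Consider a network of depth $L$ with a smoothing $\varphi$, and let $\Lambda=\max_{1\le l\le L}\prod_{k\le l}\|W^k\|_{p\to p}$. If $\kappa<\infty$ and $m>0$, then for all $x,y\in[m,1-m]^d$,*
$$
\|h(x)-h(y)\|_1\le\frac43\,\Lambda\,\kappa\,\|x-y\|_p+\frac1m\,\|x-y\|_\infty .
$$

The two inputs need not have the same output, and no lower bound on the gradient is required.

Let $\mathrm{Lip}$ be the supremum of $\|h(x)-h(y)\|_1/\|x-y\|_p$ over all $p$-normalised networks of depth $L$ and all distinct $x,y\in[m,1-m]^d$.

**Corollary 1.** *There is a universal constant $c>0$ such that, for every smoothing and all $p\in[1,\infty]$, $L\ge1$, $d\ge2$ and $0<m\le\frac14$,*
$$
c\,\Big(\kappa+\frac1m\Big)\le\mathrm{Lip}\le\frac43\Big(\kappa+\frac1m\Big).
$$
*For $p=2$, this remains true if the weight matrices must have Frobenius norm at most one.*

The cube can be understood as follows. To amplify a bias by a factor $K$, a random walk needs about $K^2$ steps on $K$ positions, and hence about $K^3$ perturbed neurons. An $\ell_\infty$ constraint lets the signal be copied to all positions at once, so depth $K^2$ suffices. An $\ell_2$ constraint makes copies weaker, and it is better to pass the whole signal through the $K^3$ neurons in turn. The two strategies tie at $p=3$.

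## 4 Robust relevance propagation

By Corollary 1, choosing a smoothing amounts to minimising (1) at a given error $\delta$.

**Theorem 4.** *Let $L\ge2$ and $p\in[1,\infty]$.*

1. *Every smoothing with error $\delta$ has $\kappa\ge L^\gamma/(5\delta)$.*
2. *Squareplus, $\varphi(z)=\frac12\big(z+\sqrt{z^2+4\delta^2}\big)$, has error $\delta$ and $\kappa\le L^\gamma/\delta$.*
3. *For $\mathrm{softplus}_\beta$,*
$$
\kappa=\beta L^\gamma\max\Big\{1,\ \frac{(1-1/L)\,L^{1/r}}{\log L}\Big\}.
$$
4. *Let $\varphi(z)=\mathbb E\,\mathrm{relu}(z-\xi)$, where $\xi$ has a positive density and $\mathbb E|\xi|^3<\infty$. Then $\kappa\to\infty$ as $L\to\infty$.*

For fixed $p$ and large $L$, the order of $\delta\kappa$ is therefore as follows.

| | $1\le p\le3$ | $3<p<\infty$ | $p=\infty$ |
|---|---|---|---|
| softplus | $L^{1/3}/\log L$ | $L^{1/2-1/(2p)}/\log L$ | $\sqrt L$ |
| squareplus (optimal) | $1$ | $L^{1/2-3/(2p)}$ | $\sqrt L$ |

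Softplus is relu averaged over logistic noise [1], and the light tail of this noise is its weakness. At $z=\beta^{-1}\log L$, a softplus neuron has relative sensitivity about $\beta/\log L$ but absorbs only about $1/L$ of the signal. The same signal can then bias the relevance throughout the network. Squareplus corresponds to Student noise with two degrees of freedom [14], and a sensitive squareplus neuron absorbs enough signal to prevent this. By part 4, any noise that gives a depth-free bound must be heavy-tailed.

The advantage of squareplus is asymptotic. For $p\le3$ and $2\le L\le100$, part 3 gives $\kappa=\beta$. At these depths, Theorem 3 certifies $\beta$-smoothed LRP with the Lipschitz constant $\frac43\Lambda\beta+\frac1m$.

## 5 Conclusion

For norm-constrained networks and interior inputs, we have determined the worst-case sensitivity of smoothed LRP up to universal constants. The protection observed in [1] has a proof, but the relevant quantities are the depth and the relative sensitivity of the activations. Flat level sets do not prevent targeted manipulation.

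Our extremal networks are designed rather than trained. They are far deeper than those used in practice, and they use the LRP rules without a numerical stabiliser. The upper bounds do not cover max-pooling. Other propagation rules, and the effect of squareplus on trained models, remain to be studied.

## References

[1] A.-K. Dombrowski, M. Alber, C. J. Anders, M. Ackermann, K.-R. Müller, P. Kessel. Explanations can be manipulated and geometry is to blame. NeurIPS 2019. arXiv:1906.07983.

[2] S. Bach et al. On pixel-wise explanations for non-linear classifier decisions by layer-wise relevance propagation. PLoS ONE, 2015.

[3] G. Montavon et al. Explaining nonlinear classification decisions with deep Taylor decomposition. Pattern Recognition, 2017.

[4] A. Ghorbani, A. Abid, J. Zou. Interpretation of neural networks is fragile. AAAI 2019.

[5] A.-K. Dombrowski, C. J. Anders, K.-R. Müller, P. Kessel. Towards robust explanations for deep neural networks. arXiv:2012.10425.

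[6] Z. Wang et al. Smoothed geometry for robust attribution. NeurIPS 2020.

[7] J. Heo, S. Joo, T. Moon. Fooling neural network interpretations via adversarial model manipulation. NeurIPS 2019.

[8] M. Sundararajan, A. Taly, Q. Yan. Axiomatic attribution for deep networks. ICML 2017.

[9] J. Zhang et al. Top-down neural attention by excitation backprop. International Journal of Computer Vision, 2018.

[10] L. Sixt, M. Granz, T. Landgraf. When explanations lie: why many modified BP attributions fail. ICML 2020.

[11] J. P. Zimmermann, J. Berend, G. Loho, S. Lapuschkin, W. Samek. Playing the network backward: a game-theoretic attribution framework. arXiv:2605.06212.

[12] M. Braverman, S. Garg, O. Zamir. Tight space complexity of the coin problem. FOCS 2021. ECCC TR21-083.

[13] C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML 2019.

[14] J. T. Barron. Squareplus: a softplus-like algebraic rectifier. arXiv:2112.11687.

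## A Proofs

### A.1 Theorem 1

We fix the parameters and describe a random walk. We then realise the walk by a network and steer it.

**Step 1: parameters.** Since $\varepsilon\kappa>64M$, we can fix $z$ such that
$$
\varepsilon\rho Q\ge64M,\qquad\text{where }\rho=\rho(z),\quad N=N(z),\quad Q=L^\gamma N^{1/r}. \tag{2}
$$
Put $s=\varphi'(z)$. Then $1\le N\le L$ and $1-s\le1/N$.

We choose an integer $K$, a batch size $B\in\{1,K\}$ and a weight $\alpha>0$. Write $n=DK^3/B$. Let $\pi=B\alpha^p$ for finite $p$, and $\pi=0$ for $p=\infty$. We require
$$
K\ge2\theta,\qquad 2n\le L,\qquad \pi\le1,\qquad n\pi\le N/2,\qquad K\alpha\ge2\theta Q/M. \tag{3}
$$

For $p\le3$, take $B=1$, $K=2\theta\lceil(N/M)^{1/3}\rceil$ and $\alpha=N/\max\{M,N\}$. Since $\lceil y\rceil\le2\max\{1,y\}$, we have $2n\le\max\{M,N\}\le L$. Together with $\pi\le\alpha\le1$, this gives the first four conditions. If $N\ge M$, then $K\alpha\ge2\theta(N/M)^{1/3}$. Otherwise $K\alpha=2\theta N/M$. Both are at least $2\theta N^{1/3}/M$, which is the fifth condition.

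For $p>3$, take $B=K=\lfloor\sqrt{L/(2D)}\rfloor$ and $\alpha=(N/(8DK^3))^{1/p}$, with $\alpha=1$ for $p=\infty$. Then $K\ge2\theta$, $2n\le L$ and $K^2\ge L/(8D)$. For finite $p$, we have $\pi=N/(8DK^2)\le1$ and $n\pi=N/8$. Finally,
$$
K\alpha=K^{1-3/p}\big(N/(8D)\big)^{1/p}\ge Q/\sqrt{8D}\ge2\theta Q/M .
$$

In both cases, set $\mu=\theta/K\le\frac12$ and $\lambda=(1+\mu)/(1-\mu)$.

**Step 2: the walk.** Take a binary tree of height $D$ whose $d$ leaves are the pixels. Number its internal nodes $1,\dots,d-1$. A token descends from the root in $D$ phases, and waits if it reaches a leaf early.

In each phase, a token at an internal node runs a $\pm1$ walk from $0$ for $K^2$ rounds, stopped on reaching $\pm K$. It then moves to the right child if its position is positive, and to the left child otherwise. A *state* is a leaf or a pair (internal node, position).

At the start of round $t$, an unstopped walk is at a position $k\equiv t-1\pmod2$ with $|k|<K$. There are at most $K$ such positions. Divide the round into $K/B$ *slots* and distribute these positions among them, at most $B$ per slot. Within a slot, number the positions by $b\le B$.

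In a given slot, a token at node $j$ and at the $b$-th assigned position takes a step by tossing a coin named $(j,b)$. In all other states the token waits. A step changes the parity, so an unstopped walk takes exactly one step per round. The descent to a child is included in the last slot of each phase.

There are $n$ slots in total. In each slot, a state has either one successor, or two successors $\sigma_+,\sigma_-$ selected by a coin that no other state uses in that slot.

Suppose that every toss at node $j$ gives $+1$ with odds at least $\lambda$, that is, with probability at least $(1+\mu)/2$. Each step $\zeta$ then satisfies, conditionally on the past,
$$
\mathbb E\,\lambda^{-\zeta/2}\le\sqrt{1-\mu^2}\le e^{-\mu^2/2}.
$$
Let $S_t$ be the position after $t$ steps, and let $T\le K^2$ be the number of steps taken. Then $Z_t=\lambda^{-S_t/2}e^{\mu^2t/2}$, stopped at $T$, is a supermartingale, so $\mathbb EZ_T\le1$.

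If $S_T\le0$, there are two cases. Either $S_T=-K$, and $Z_T\ge e^{\mu K}=e^\theta$ because $\lambda\ge e^{2\mu}$. Or $T=K^2$, and $Z_T\ge e^{\theta^2/2}\ge e^\theta$ because $\theta\ge2$. By Markov's inequality, the token goes left with probability at most $e^{-\theta}$. Symmetrically, if all odds are at most $1/\lambda$, it goes right with probability at most $e^{-\theta}$.

**Step 3: the forward pass.** We first define an auxiliary network with weight matrices $U^l\le0$. Assign the slots, in order, to the layers $2n,2n-2,\dots,2$, and call these the coin layers. There are three kinds of neurons.

- Every hidden layer has a *memory* neuron for each state.
- Every hidden layer has a *wire* neuron for each $j\le d$.
- Every coin layer has *coin* neurons $(j,b)$ for $j<d$ and $b\le B$.

Define $\omega\in(0,1)$ by $\omega^{2L}=\frac12$. Wire $j$ of the first layer reads $x_j$ with weight $-\omega/2$. Each later wire reads its predecessor with weight $-\omega$, and the output reads wire $d$ with weight $-\omega$.

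For $j<d$, we modify this around each coin layer. Wire $j$ and the $B$ coins $(j,b)$ read the preceding wire $j$ through a column $-\omega\mathbf c$. The following wire $j$, if there is one, reads them through a row $-\omega\mathbf c^*$. For finite $p$,
$$
\mathbf c=\big((1-\pi)^{1/p},\alpha,\dots,\alpha\big),\qquad \mathbf c^*_i=\mathbf c_i^{\,p-1}\quad(0^0=1).
$$
For $p=\infty$, take $\mathbf c=(1,\dots,1)$ and $\mathbf c^*=(1,0,\dots,0)$. In both cases $\mathbf c$ has $\ell_p$ norm one and $\mathbf c^*$ has dual norm one. The wire contributes $1-\pi$ to their inner product, and the coins contribute $\pi$.

All other entries vanish. Hence $U^l$ is block diagonal with respect to $j$, and $\|U^l\|_{p\to p}\le\omega$.

Choose $z_*$ such that $\varphi'\ge\omega$ on $[z_*-1,\infty)$. Choose the biases so that, at $x^\circ$, the pre-activations equal $z_*$ for wires, $z$ for coins and $0$ for memory neurons. As $x$ ranges over $(0,1)^d$, no pre-activation moves by more than one, so all wires have slope at least $\omega$. The output depends only on $x_d$, and its derivative has modulus at least $\omega^{2L+1}/2\ge\frac18$.

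Now fix $j<d$ and increase $x_j$ from $\frac12$ by $u\in[0,\varepsilon]$. In block $j$, the pre-activations decrease in odd layers and increase in even layers. The coins therefore move to the right of $z$, where their slope is at least $s$ by convexity.

Let $e_l$ be the modulus of the change in the pre-activation of wire $j$ in layer $l$. Then $e_1=\omega u/2$. In a coin layer $l$, each coin's pre-activation increases by at least $\omega^2\alpha e_{l-1}$. If $l<L$, then
$$
e_{l+1}\ge\omega^3\big(\omega(1-\pi)+\pi s\big)e_{l-1}\ge\omega^4\big(1-\pi(1-s)\big)e_{l-1}.
$$
By (3), $(1-\pi(1-s))^n\ge1-n\pi/N\ge\frac12$ and $\omega^{4n}\ge\frac12$. So the pre-activation of every coin in block $j$ increases by at least $\alpha u/8$. Its activation $a(u)$ satisfies
$$
a(0)=\varphi(z),\qquad a(u)\ge\varphi(z)\,(1+\rho\alpha u/8). \tag{4}
$$

**Step 4: the backward pass.** We next define routing matrices $A^l\ge0$. Label each memory neuron by its state, each coin in use by the successor $\sigma_+$ that it selects, and the output by the initial state. For $2\le l\le L+1$, the row of $A^l$ belonging to a neuron with label $\sigma$ is as follows.

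- If layer $l-1$ is not a coin layer, the row has entry $1$ at the memory neuron $\sigma$.
- If layer $l-1$ belongs to a slot in which $\sigma$ has one successor, the row has entry $1$ at the memory neuron of that successor.
- If $\sigma$ tosses a coin in that slot, the row has entry $1/(\lambda\varphi(z))$ at the coin and entry $1/\varphi(0)$ at the memory neuron $\sigma_-$.

In $A^1$, the memory neuron of leaf $i$ has entry $1$ at pixel $i$. All other entries are zero. Every non-zero entry of $U^l$ involves a wire, and no non-zero entry of $A^l$ does. The two matrices therefore have disjoint supports.

The final network contains two copies of each hidden neuron, with equal biases. For $\tau>0$, its weights are
$$
W^1=\begin{pmatrix}U^1+\tau A^1\\U^1+\tau A^1\end{pmatrix},\qquad
W^l=\begin{pmatrix}\frac12U^l+\tau A^l&\frac12U^l-\tau A^l\\[2pt] \frac12U^l+\tau A^l&\frac12U^l-\tau A^l\end{pmatrix}\quad(l\ge2),
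$$
with only one block row for $l=L+1$. At $\tau=0$, we have $\|W^1\|_{p\to p}\le2^{1/p}\omega/2\le\omega$. Also $\|W^l\|_{p\to p}\le\omega$, because $(v,v')\mapsto(\frac{v+v'}2,\frac{v+v'}2)$ has norm one. Fix $\tau>0$ so small that the network is $p$-normalised.

The two copies of a neuron always have equal activations, so $A^l$ cancels in the forward pass for $l\ge2$. The matrix $A^1$ affects only first-layer memory neurons, which $U^2$ does not read. All other activations and the output are thus as in Step 3, which proves property 1. The cancellation also holds with relu, so the relu output depends only on $x_d$ as well.

For $l\ge2$, the positive part of $W^l$ consists of the blocks $\tau A^l$ in the first block column. Memory neurons in coin layers have activation $\varphi(0)$. Hence the $z^+$ rule moves relevance exactly as the token of Step 2 moves, and a coin with activation $a$ gives $+1$ with odds $a/(\lambda\varphi(z))$.

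In the first layer, all relevance sits on memory neurons of leaves. Each of these has a single non-zero weight, so the $z^{\mathcal B}$ rule passes its relevance to the corresponding pixel. Thus $h(x)$ is the law of the leaf that the token reaches.

**Step 5: steering.** Let $P_j(u)$ be the probability of going right at node $j$ when $x_j=\frac12+u$. It is continuous in $u$ and depends on no other pixel. At $u=0$, all odds equal $1/\lambda$, so $P_j(0)\le e^{-\theta}$. By (2) and (3),
$$
\frac{\rho\alpha\varepsilon}8\ge\frac{16\theta}K=16\mu\ge\frac{4\mu}{(1-\mu)^2}=\lambda^2-1 .
$$
By (4), all odds at $u=\varepsilon$ are therefore at least $\lambda$, and $P_j(\varepsilon)\ge1-e^{-\theta}$.

The target $h^t$ is the law of the leaf for some branching probabilities $P_j^t$. By continuity, there are $u_j\in[0,\varepsilon]$ with $|P_j(u_j)-P_j^t|\le e^{-\theta}$. Put
$$
x_{adv}=x^\circ+(u_1,\dots,u_{d-1},0).
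$$
The output is unchanged. The two descents can be coupled so that they separate with probability at most $De^{-\theta}$. Hence $\|h(x_{adv})-h^t\|_1\le2De^{-\theta}\le\eta$. ∎

### A.2 Theorem 2

We express the derivatives of LRP through a martingale, derive two bounds on its increments, and combine them.

**Step 1: the chain.** Replace pixel $k$ by two states with activations $x_k$ and $1-x_k$, joined to the first layer by the weights $(W^1)^+$ and $(W^1)^-$. The $z^{\mathcal B}$ rule then takes the form of the $z^+$ rule. Add to each layer below the output a dummy state with activation one. It receives the dropped relevance and passes it to the next dummy state.

Relevance is now the law of a Markov chain $X_0,\dots,X_{L+1}$ started at the output. Its transition probabilities are
$$
P(j,i)=\frac{w_{ji}e^{\psi_i}}{\sum_kw_{jk}e^{\psi_k}},\qquad\psi_i=\log a_i,
$$
with fixed $w_{ji}\ge0$. We regard $\psi$ as a free parameter. For a function $F$ from the last layer to $[0,1]$, put $\Phi_F(\psi)=\mathbb EF(X_{L+1})$. Merging or deleting terminal states does not increase $\ell_1$ distances, so
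$$
\|h(x)-h(y)\|_1\le2\sup_F|\Phi_F(\psi(x))-\Phi_F(\psi(y))|. \tag{5}
$$

Fix $F$ and $\psi$. Let $V(i)$ be the expectation of $F(X_{L+1})$ for the chain started at $i$. Then $Y_t=V(X_t)$ is a martingale in $[0,1]$, and its increments $\Delta_t=Y_t-Y_{t-1}$ satisfy
$$
\sum_t\mathbb E\Delta_t^2=\operatorname{Var}Y_{L+1}\le\tfrac14. \tag{6}
$$
Let $i$ be a state in the layer visited at time $t\ge1$. Only the $t$-th transition depends on $\psi_i$, and $\partial P(j,k)/\partial\psi_i=P(j,k)(\mathbf 1_{k=i}-P(j,i))$. Therefore
$$
f_i:=\frac{\partial\Phi_F}{\partial\psi_i}=\sum_j\Pr(X_{t-1}=j)\,P(j,i)\,\big(V(i)-V(j)\big)=\mathbb E\big[\Delta_t\mathbf 1_{X_t=i}\big]. \tag{7}
$$

For $u\ge0$, define $q_i^\pm(u)=\Pr(X_t=i,\ \pm\Delta_t>u)$ and
$$
I_i^\pm=\int_0^\infty q_i^\pm\,du,\qquad J_i^\pm=\int_0^\infty(q_i^\pm)^2\,du,\qquad H_i^\pm=\int_0^\infty u\,q_i^\pm\,du .
$$
Then $f_i=I_i^+-I_i^-$, and (6) gives $\sum_{i,\pm}H_i^\pm\le\frac18$.

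**Step 2: a second bound.** We show that $\sum_{i,\pm}J_i^\pm\le\frac12$. Let primes denote an independent copy of the chain, and put $G_t=\mathbb E|Y_t-Y'_t|$. Let $\chi$ equal $1$, $\frac12$ or $0$ according as $Y_{t-1}$ is less than, equal to or greater than $Y'_{t-1}$. Every real number $v$ satisfies
$$
|v|=(1-2\chi)v+2\chi v^++2(1-\chi)v^- .
$$
Apply this to $v=Y_t-Y'_{t-1}$. By Jensen's inequality, $\mathbb E|v|\le G_t$. By the martingale property, $\mathbb E[(1-2\chi)v]=G_{t-1}$.

The other two terms are non-negative, so we may restrict them to the event $E=\{X_t=X'_t\}$. On $E$ we have $v=\Delta'_t$. Hence
$$
G_t-G_{t-1}\ge\mathbb E\Big[\mathbf 1_E\big(2\chi(\Delta'_t)^++2(1-\chi)(\Delta'_t)^-\big)\Big].
$$
On $E$, the variable $\chi$ equals $1$, $\frac12$ or $0$ according as $\Delta_t$ is greater than, equal to or less than $\Delta'_t$. Exchanging the two copies preserves the expectation and replaces $(\chi,\Delta'_t)$ by $(1-\chi,\Delta_t)$. Averaging the two expressions gives
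$$
G_t-G_{t-1}\ge\sum_\pm\mathbb E\Big[\mathbf 1_E\min\{\Delta_t^\pm,(\Delta'_t)^\pm\}\Big]=\sum_{i\text{ at time }t}\ \sum_\pm J_i^\pm,
$$
where the last equality uses independence. The claim follows by summing over $t$, since $G_0=0$ and
$$
G_{L+1}=\int_0^12\Pr(Y_{L+1}>u)\Pr(Y_{L+1}\le u)\,du\le\tfrac12 .
$$

**Step 3: combining the bounds.** We use an inequality of Carlson type. Drop the indices, assume $I>0$, and put $u_0=3H/I$. From $1\le(1-u/u_0)^++u/u_0$ and Cauchy–Schwarz,
$$
I\le\sqrt{u_0J/3}+H/u_0=\sqrt{JH/I}+I/3 .
$$
Thus $I^{3/2}\le\frac32\sqrt{JH}$, which also holds for $I=0$. Since $|f_i|\le\max_\pm I_i^\pm$, another application of Cauchy–Schwarz yields
$$
\sum_i|f_i|^{3/2}\le\frac32\sqrt{\frac12\cdot\frac18}=\frac38. \tag{8}
$$

This holds for all $F$ and $\psi$. Integrate along the segment from $\psi(x)$ to $\psi(y)$ and use Hölder's inequality. By (5),
$$
\|h(x)-h(y)\|_1\le2(3/8)^{2/3}\|\psi(x)-\psi(y)\|_3=(9/8)^{1/3}\|\psi(x)-\psi(y)\|_3 .
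$$
The dummy states contribute nothing to the last norm. ∎

### A.3 Theorem 3

We move from $x$ to $y$ along a segment at unit $\ell_p$ speed and denote derivatives by a dot. We will bound $\dot\Phi_F=\sum_if_i\dot\psi_i$. The subscript "hid" restricts a vector to the hidden neurons.

**Step 1: the backward pass.** By (6) and (7),
$$
\|f_{\rm hid}\|_1\le\sum_{t\le L}\mathbb E|\Delta_t|\le\tfrac12\sqrt L .
$$
By (8), $\|f_{\rm hid}\|_{3/2}\le\frac12(9/8)^{1/3}$. Let $r'$ be conjugate to $r$. Hölder interpolation gives
$$
\|f_{\rm hid}\|_{r'}\le\|f_{\rm hid}\|_1^{1-3/r}\,\|f_{\rm hid}\|_{3/2}^{3/r}\le\tfrac12(9/8)^{1/3}L^\gamma. \tag{9}
$$

**Step 2: the forward pass.** Put $\Lambda_l=\prod_{k\le l}\|W^k\|_{p\to p}$ and $v^l=\dot z^l/\Lambda_l$. Set $v^l=0$ if $\Lambda_l=0$ or $l=L+1$. With $s^l=\varphi'(z^l)$, the chain rule gives
$$
\|v^1\|_p\le1,\qquad\|v^{l+1}\|_p\le\|s^l\odot v^l\|_p .
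$$
In particular, $\|v^l\|_p\le1$ for all $l$. For finite $p$,
$$
\sum_i(1-s_i^l)|v_i^l|^p\le\sum_i\big(1-(s_i^l)^p\big)|v_i^l|^p\le\|v^l\|_p^p-\|v^{l+1}\|_p^p .
$$
The right-hand sides sum to at most one. Since $1/N(z_i^l)\le1/L+1-s_i^l$ and $|v_i^l|^r\le|v_i^l|^p$, we obtain
$$
\sum_{l,i}\frac{|v_i^l|^r}{N(z_i^l)}\le2 .
$$
By (1),
$$
|\dot\psi_i^l|=\rho(z_i^l)\,|\dot z_i^l|\le\Lambda\kappa L^{-\gamma}N(z_i^l)^{-1/r}|v_i^l| .
$$
Consequently,
$$
\|\dot\psi_{\rm hid}\|_r\le2^{1/3}\Lambda\kappa L^{-\gamma}. \tag{10}
$$
For $p=\infty$, (10) follows directly from $|v_i^l|\le1$.

**Step 3: the pixels.** On the last layer of the chain, $|\dot\psi_i|\le\|\dot x\|_\infty/m$ and $\sum_i|f_i|\le\mathbb E|\Delta_{L+1}|\le\frac12$. Together with (9) and (10), this gives
$$
2|\dot\Phi_F|\le(9/4)^{1/3}\Lambda\kappa+\|\dot x\|_\infty/m .
$$
Since $(9/4)^{1/3}<\frac43$, integration and (5) complete the proof. ∎

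### A.4 Corollary 1

The upper bound follows from Theorem 3. For the lower bound, we use only two pixels and give the others weight zero. In the first two examples, the remaining layers are single neurons joined by weight one.

**Step 1.** A single first-layer neuron with weights $(\frac12,\frac12)$ gives $h_1=x_1/(x_1+x_2)$ and $h_2=1-h_1$. Differentiating in $x_1$ at $x_1=x_2=m$ shows that $\mathrm{Lip}\ge1/(2m)\ge2$.

**Step 2.** Take two first-layer neurons $a_i=\varphi\big(z+\frac12(x_i-\frac12)\big)$, read by the next neuron with weights $(\frac12,\frac12)$. Then $h_1=a_1/(a_1+a_2)$ and $h_2=1-h_1$. Differentiating at $x^\circ$ gives $\mathrm{Lip}\ge\rho(z)/4$ for every $z$. Since $\gamma+1/r\le\frac12$, it follows that $\mathrm{Lip}\ge\kappa/(4\sqrt L)$.

**Step 3.** Let $M_0$ be the value of $M$ for $d=2$ and $\eta=\frac12$. If $L<M_0$ or $\kappa<512M_0$, the first two steps prove the claim.

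Otherwise, apply Theorem 1 with $\varepsilon=128M_0/\kappa\le\frac14$, or with arbitrarily small $\varepsilon$ if $\kappa=\infty$. The inputs constructed for the targets $(1,0)$ and $(0,1)$ lie in $[m,1-m]^2$. They differ only in the first pixel, by at most $\varepsilon$, and their explanations are at distance at least one. Hence $\mathrm{Lip}\ge1/\varepsilon$. With Step 1, this proves the claim.

**Step 4.** Let $p=2$. The upper bound persists under Frobenius constraints, because the Frobenius norm dominates the operator norm. The first two examples already have Frobenius norms at most one.

In the third example, each $U^l$ consists of the weight of wire $d=2$ and at most one further block, which has rank one and norm at most $\omega$. Shrinking the weights of wire $d$ and the parameter $\tau$ makes every $\|W^l\|_F$ less than one and leaves the explanation unchanged. ∎

### A.5 Theorem 4

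**Part 1.** We have $\varphi(0)\le\delta$ and $\varphi(3\delta)\ge2\delta$. The mean value theorem for $\log\varphi$ gives $\sup\rho\ge\log2/(3\delta)>1/(5\delta)$. Now use $N\ge1$.

**Part 2.** The error is largest at $z=0$, where it equals $\delta$. With $w=\sqrt{z^2+4\delta^2}$, differentiation gives $\rho=1/w$ and $\varphi'(1-\varphi')=\delta^2/w^2$. Thus $N\le w^2/\delta^2$, and
$$
(\rho N^{1/r})^3\le\rho^3N\le\frac1{w\delta^2}\le\frac1{2\delta^3}.
$$

**Part 3.** Put $y=1+e^{\beta z}\in(1,\infty)$. Then $N=\min\{L,y\}$ and
$$
\rho=\beta\,\frac{1-1/y}{\log y}=\beta\int_0^1y^{-u}\,du .
$$
Since $\rho$ decreases in $y$, it suffices to take the supremum over $1<y\le L$. There, $\rho N^{1/r}=\beta\int_0^1y^{1/r-u}\,du$ is convex in $\log y$. Its supremum is the larger of its limit at $y=1$ and its value at $y=L$, which is the stated formula.

**Part 4.** For $p>3$ we have $\gamma>0$, so the claim follows from part 1. For $p\le3$, the quantity $\kappa$ increases with $L$ to $\sup_z\rho(z)(1-\varphi'(z))^{-1/3}$. As $z\to\infty$, we have $z\rho(z)\to1$, while $1-\varphi'(z)=\Pr(\xi>z)=o(z^{-3})$. The supremum is therefore infinite. ∎
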